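\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\bF}{\overline{F}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
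\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Gradient boosting for extremes:\\ global guarantees with rough thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study boosting estimators of a covariate-dependent Generalized Pareto (GP) tail fitted to about $k$ exceedances. The error bound of Lhaut and Lopez (2026) requires a uniformly consistent threshold, and an information condition that can hold only if the base learners span a space of dimension at most two. We remove both requirements. Although the GP loss is not convex, an identity for its score shows that all stationary points of the empirical risk over a convex class satisfy an oracle inequality. The threshold error disappears for a large family of thresholds, including convex quantile regression on the same sample. These need only be correct up to a constant factor. For risk minimization over $T$ base learners, the stochastic term $T\log k/\sqrt k$ becomes $\sqrt{T\log k/k}$. We also bound the error of the boosting iterates themselves. For ensembles of trees, a rescaled boosting algorithm with a data-driven threshold attains the minimax rate, exactly for stumps and up to a logarithmic factor for deeper trees.
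\end{abstract}

\section{Introduction}

A few very large losses often determine the risk carried by an insurance portfolio, and their size depends on the characteristics of the policy and of the claim. To quantify this dependence, one has to estimate a conditional distribution in a region where data are scarce.

Extreme value theory supplies a model for this region. Excesses over a high threshold are approximately Generalized Pareto (GP) distributed \citep{balkema,pickands}, and covariates enter through the scale and shape parameters \citep{davison}. These two functions have been fitted by additive models \citep{chavez}, neural networks \citep{pasche} and gradient boosting \citep{velthoen}, among other methods.

\paragraph*{Theory for tail regression.}
\citet{wang} treat a parametric Pareto model, \citet{farkas} analyze a single GP regression tree, and \citet{gnecco} prove consistency of a forest-weighted likelihood estimator. \citet{yoshida} obtains rates for smooth additive GP models above a deterministic threshold. The theory of boosting mostly concerns convex losses \citep{blanchard,zhang,biau}. For least squares over tree ensembles, \citet{ki} obtain the rate $n^{-1/3}$ up to logarithms.

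The closest work is \citet{LL}. Their Theorem 2 concerns a combination of $T$ base learners, with total weight at most $1+Tc$, at which the average empirical score vanishes. It bounds the $L_1$ distance to a population counterpart, with probability $1-\delta$, by a quantity of order
\begin{equation}\label{eq:LL}
\log k\left\{a_n+\sqrt{\frac{a_n\log(1/\delta)}{k}}\right\}
+\frac{\log k}{\sqrt k}\left\{1+Tc+\sqrt{\log(1/\delta)}\right\}.
\end{equation}
Here $k$ is the expected number of exceedances and $a_n\to0$ is the uniform relative error of the threshold. Their Theorem 3 adds the bias of the GP approximation. They leave the approximation error unquantified, and they identify the non-convexity of the loss as the obstacle to analyzing the algorithm. Moreover, as we explain in Section~\ref{sec:ass}, their Fisher information condition excludes tree ensembles.

\paragraph*{Contributions.}
We improve this result in four ways.
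\begin{itemize}
\item No information condition is needed. Theorem~\ref{thm:main} covers all empirical risk minimizers and, on convex classes, all stationary points.
\item The first term of \eqref{eq:LL} reduces to $a_n$, which is sharp for arbitrary thresholds. It vanishes for the \emph{tail-blind} thresholds of Definition~\ref{def:blind}, even if they are inconsistent.
\item For risk minimizers, the second term becomes $\sqrt{\{T+\log(1/\delta)\}\log k/k}$.
\item Theorem~\ref{thm:algo} bounds the error of the iterates actually computed, both for Friedman's update and for a rescaled update. The latter is minimax optimal for stumps, and optimal up to a logarithmic factor for deeper trees (Theorems~\ref{thm:trees} and~\ref{thm:lower}).
\end{itemize}
Our bounds concern the total error and contain a bias term. They thus take the place of Theorems 2 and 3 of \citet{LL} together. We also measure the GP scale relative to the threshold, since the absolute scale diverges with $n$.

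\paragraph*{Outline.}
Section~\ref{sec:framework} defines the loss and the algorithms. Section~\ref{sec:theory} states the general bounds, and Section~\ref{sec:trees} applies them to trees. Section~\ref{sec:ccl} discusses their limits. Notation, auxiliary results and proofs are in Appendices~\ref{app:not}, \ref{app:aux} and~\ref{app:proofs}.

\section{Gradient boosting for relative excesses}\label{sec:framework}

Let $(X_i,Y_i)$, $i\in[n]$, be independent copies of $(X,Y)\in\R^d\times(0,\infty)$, and write $\bF(y\mid x)=\P(Y>y\mid X=x)$. Fix $k\in[3,n)$ and let $u(x)$ be the conditional quantile of order $1-k/n$. Where a positive conditional density $f$ exists, the \emph{local tail index} is
\[
m(y\mid x)=\frac{\bF(y\mid x)}{y f(y\mid x)}.
\]

\begin{assumption}[Heavy tail]\label{ass:tail}
There are $0<\alpha<\beta$ and $\Lambda\ge2$ such that, for every $x$, the function $\bF(\cdot\mid x)$ is positive and absolutely continuous on $[u(x)/\Lambda,\infty)$, and $m(\cdot\mid x)\in[\alpha,\beta]$ there.
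\end{assumption}

Integrating the hazard rate gives
\begin{equation}\label{eq:tail}
\ee^{-w/\alpha}\le\frac{\bF(t\ee^w\mid x)}{\bF(t\mid x)}\le \ee^{-w/\beta},
\qquad t\ge u(x)/\Lambda,\quad w\ge0 .
\end{equation}
Assumptions 1 and 7 of \citet{LL} give $1/m(y\mid x)=1/\xi_0(x)-r(y\mid x)$, where $\xi_0$ is the tail index and $r\to0$ uniformly in $x$. They imply Assumption~\ref{ass:tail} once $\inf_xu(x)$ is large, provided that $\xi_0$ stays in a compact subset of $(\alpha,\beta)$.

\paragraph*{The GP loss and its extension.}
Let $\hu>0$ be a threshold function, which may depend on the sample and on independent auxiliary data. Put
\[
\hI=\{i:Y_i>\hu(X_i)\},\qquad \hW_i=\log\{Y_i/\hu(X_i)\}.
\]
We model $Y/\hu-1$ by the GP survival function $(1+\xi z/\sigma)^{-1/\xi}$, so that the scale of $Y-\hu$ is $\hu\sigma$. The limiting value of $\theta=(\sigma,\xi)$ is $F_0(x)=(\xi_0(x),\xi_0(x))$, whichever high threshold is used. Under this model, the log-excess has hazard rate $1/\mu_\theta$, where
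\[
\mu_\theta(w)=\theta\cdot v(w),\qquad v(w)=(\ee^{-w},1-\ee^{-w}).
\]
Up to a term free of $\theta$, the negative log-likelihood is therefore $\log\mu_\theta(w)+\int_0^w\mu_\theta(s)^{-1}\diff s$.

Boosting iterates may leave the parameter space, so we extend this loss to all of $\R^2$. Let $\omega(y)=[\min\{\max(y,\alpha),\beta\}]^{-2}$ and
\[
L(\theta,w)=\log\alpha+\int_\alpha^{\mu_\theta(w)}y\,\omega(y)\diff y
+\int_0^w\Big\{\frac1\alpha-\int_\alpha^{\mu_\theta(s)}\omega(y)\diff y\Big\}\diff s .
\]
On $[\alpha,\beta]^2$ this is exactly the GP loss. Its gradient in $\theta$ is
\begin{equation}\label{eq:grad}
\nabla L(\theta,w)=\omega(\mu_\theta(w))\,\mu_\theta(w)\,v(w)-\int_0^w\omega(\mu_\theta(s))\,v(s)\diff s .
\end{equation}
If $W$ follows the model with parameter $\theta_0$, Fubini's theorem gives (see Lemma~\ref{lem:loss})
\begin{equation}\label{eq:key}
\E[\nabla L(\theta,W)]=\E\big[\omega(\mu_\theta(W))\,v(W)v(W)^\top\big]\,(\theta-\theta_0),\qquad\theta\in\R^2 .
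\end{equation}
The matrix is positive definite, uniformly in $\theta$. Hence the expected negative gradient makes an acute angle with $\theta_0-\theta$ everywhere. This uses the linearity of the reciprocal hazard in $(\sigma,\xi)$, which is why we boost in these coordinates rather than in orthogonal ones.

The computation behind \eqref{eq:key} is the compensator identity of survival analysis. A Stein-type identity for the GP law is used for testing by \citet{kandpal}. The idea of replacing convexity by a condition at one point appears in \citet{loh} and \citet{hardt}.

For $F:\R^d\to\R^2$, define
\[
\hR(F)=\frac1k\sum_{i\in\hI}L(F(X_i),\hW_i),\qquad
\nabla\hR(F)=\big(\nabla L(F(X_i),\hW_i)\big)_{i\in\hI}.
\]
We write $\langle G,G'\rangle_n=k^{-1}\sum_{i\in\hI}G_i\cdot G_i'$, identifying a function with its values at the $X_i$, and $\|\cdot\|_n$ for the associated seminorm. A point $F$ of a convex class $\cF$ is \emph{stationary} if $\langle\nabla\hR(F),F'-F\rangle_n\ge0$ for all $F'\in\cF$. Local minimizers are stationary.

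\paragraph*{Gradient boosting.}
Let $\cH$ be a pointwise measurable class of maps from $\R^d$ to the closed unit disc, such that $sh\in\cH$ whenever $h\in\cH$ and $|s|\le1$. Put $\cF_B=B\conv(\cH)$. Starting from $F^{(0)}=0$, compute $g_t=-\nabla\hR(F^{(t-1)})$ for $t\ge1$ and apply one of two rules. We assume that the optima are attained, as they are for trees.
\begin{description}
\item[Rule F \citep{friedman}.] For a learning rate $\lambda>0$,
\[
h_t\in\operatorname*{argmin}_{h\in\cH}\|g_t-h\|_n^2,\qquad F^{(t)}=F^{(t-1)}+\lambda h_t .
\]
\item[Rule R (rescaled; \citealp{frank}).] For a radius $B\ge1$,
\[
h_t\in\operatorname*{argmax}_{h\in\cH}\langle g_t,h\rangle_n,\qquad
F^{(t)}=(1-\lambda_t)F^{(t-1)}+\lambda_tBh_t .
\]
The step $\lambda_t$ minimizes $-s\langle g_t,Bh_t-F^{(t-1)}\rangle_n+\Gamma s^2/2$ over $s\in[0,1]$, where
\[
\Gamma=\frac{4B^2}{k}\sum_{i\in\hI}K(\hW_i),\qquad K(w)=\alpha^{-2}+2\alpha^{-3}w .
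\]
\end{description}
Rule F is the recursion of Algorithm 1 in \citet{LL}, run on the exceedances with the loss $L$.

\section{Sampling theory}\label{sec:theory}

The error has four sources: the threshold, the sampling of the excesses, the discrepancy between the true tail and the class, and the finite number of iterations. We measure it in the $L_2(P_X)$ norm $\|\cdot\|$, which dominates the norm used in \eqref{eq:LL}.

\subsection{Assumptions and discussion}\label{sec:ass}

Assumption 6 of \citet{LL} requires $\|\mathcal AG\|_\infty\ge\mathcal I\,\E\|G(X)\|_\infty$ for some $\mathcal I>0$ and all $G$ in the linear span of the base learners. Here $\mathcal AG\in\R^2$ is an expected Hessian applied to $G$, so $\mathcal A$ is linear. Any three elements of the span have a nontrivial combination in the kernel of $\mathcal A$, and this combination must vanish almost surely. The span thus has dimension at most two in $L_1(P_X)$. Stumps violate this as soon as one covariate takes more than two values. We use \eqref{eq:key} instead, and restrict only the size of the class.

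\begin{assumption}[Complexity]\label{ass:class}
The class $\cF$ is pointwise measurable, $|F(x)|\le M$ for all $F\in\cF$ and all $x$, with $M\ge1$, and one of the following holds.
\begin{enumerate}
\item[(a)] For some $A>0$, $p\in(0,2)$ and $q\ge0$, and all finitely supported probability measures $Q$,
\[
\log\cN(Ms,\cF,L_2(Q))\le As^{-p}\log^q(\ee/s),\qquad 0<s\le1 .
\]
We then set $\varrho=(k^{-1}\log^qk)^{1/(2+p)}$.
\item[(b)] For some $D\ge1$ and any $N\ge k$ points, $\cF$ has an $M/N$-net of size at most $N^D$ for the maximum norm over these points. We then set $\varrho=\sqrt{D\log k/k}$.
\end{enumerate}
\end{assumption}

If both coordinates of $\cH$ are VC-subgraph classes of dimension at most $\VC$, then $\cF_B$ satisfies (a) with $M=B$, $p=2\VC/(\VC+1)$ and $q=0$ \citep[Theorems 2.6.7 and 2.6.9]{vdvw}. Trees of fixed depth have $p=1$ (Lemma~\ref{lem:trees}).

We make no assumption on $\hu$. Its effect on the bound depends on the following property.

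\begin{definition}\label{def:blind}
Fix the covariates and the auxiliary data, and view $U(y)=(\hu(X_i))_{i\in[n]}$ as a measurable function of the responses $y$. The threshold is \emph{tail-blind} if $U(y)$ is unchanged when the coordinates $y_i>U_i(y)$ are replaced by any values $y_i'>U_i(y)$.
\end{definition}

\begin{proposition}\label{prop:blind}
The following thresholds are tail-blind:
\begin{enumerate}
\item[(i)] any threshold computed from the covariates and the auxiliary data only;
\item[(ii)] an order statistic in each cell of a partition, if the cells and the ranks do not depend on the responses;
\item[(iii)] convex quantile regression, in which $(\log\hu(X_i))_i$ is the minimizer of least Euclidean norm of $z\mapsto\sum_i\psi(\log Y_i-z_i)+\operatorname{pen}(z)$. Here $\psi(r)=r(1-k/n-\I\{r<0\})$, and $\operatorname{pen}:\R^n\to[0,\infty]$ is proper, convex, lower semicontinuous and free of the responses.
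\end{enumerate}
Let $\cS$ be generated by the covariates, the auxiliary data, $U$, $\hI$ and $(Y_i)_{i\notin\hI}$. For a tail-blind threshold, the $Y_i$, $i\in\hI$, are independent given $\cS$, and $Y_i$ has the law of $Y$ given $X=X_i$ and $Y>U_i$.
\end{proposition}

The last statement extends the Markov property of order statistics, in the manner of stopping sets for point processes \citep{zuyev}.

Now fix a deterministic band $u/\Lambda\le u_-\le u_+\le\Lambda u$. It need not be known to the statistician. Call $i$ \emph{regular} if $u_-(X_i)\le\hu(X_i)\le u_+(X_i)$. With $\underline u=\min(\hu,u_-)$, put
\[
a=\begin{cases}0&\text{if $\hu$ is tail-blind},\\ \sup_x\log\frac{u_+(x)}{u_-(x)}&\text{otherwise},\end{cases}
\qquad
\eta=\frac1k\sum_{\substack{i\text{ not regular}\\ Y_i>\underline u(X_i)}}\Big\{1+\log\frac{Y_i}{\underline u(X_i)}\Big\}.
\]
The random variable $\eta$ is zero when $\hu$ stays in the band. It allows the threshold to fail on a small set, for instance near a jump of $\xi_0$.

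\subsection{Stochastic error}

The bias of a candidate $F^*$ is $b(F^*)=\{\int b(x)^2\diff P_X(x)\}^{1/2}$, where
\[
b(x)^2=\sup_{u_-(x)\le t\le u_+(x)}\E\Big[\big\{m(Y\mid x)-\mu_{F^*(x)}(\log(Y/t))\big\}^2\,\Big|\,Y>t,X=x\Big].
\]
For $\delta\in(0,1)$, set
\[
\eps=\varrho+\sqrt{\frac{\log k\,\log(\ee/\delta)}{k}},\qquad \tau=a+\sqrt\eta,\qquad\kappa=\frac{\alpha^2}{\beta^2}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:tail} and~\ref{ass:class} hold. Fix $F^*\in\cF$ and put $\cE=b(F^*)+M(\eps+\tau)$. With probability at least $1-\delta$, all $F\in\cF$ satisfy
\begin{align}
C^{-1}\|F-F^*\|^2&\le\hR(F)-\hR(F^*)+C\cE^2,\label{eq:main1}\\
\kappa\{\hR(F)-\hR(F^*)\}&\le\langle\nabla\hR(F),F-F^*\rangle_n+C\cE^2.\label{eq:main2}
\end{align}
On this event, every minimizer $\widehat F$ of $\hR$ over $\cF$ and, if $\cF$ is convex, every stationary point $\widehat F$ satisfies
\begin{equation}\label{eq:main3}
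\|\widehat F-F^*\|\le C\{b(F^*)+M(\eps+\tau)\}.
\end{equation}
The constants depend only on $\alpha,\beta,\Lambda$ and, in case (a), on $A,p,q$.
\end{theorem}

To compare with \eqref{eq:LL}, let $\lin_T^c(\cH)$ be the set of sums $h_0+\sum_{t=1}^Tc_th_t$ with $h_t\in\cH$, $c_t\ge0$ and $\sum_tc_t\le Tc$. Let $\Pi:\R^2\to\R^2$ be bounded and Lipschitz. The class of \citet{LL}, applied to relative excesses, is $\Pi\circ\lin_T^c(\cH)$, where $\Pi$ clamps $(\nu,\xi)$ to a rectangle and then returns $(\nu/(1+\xi),\xi)$. If $[\alpha,\beta]^2$ contains the range of $\Pi$, minimizing $\hR$ is ordinary maximum likelihood.

\begin{corollary}\label{cor:erm}
Let Assumption~\ref{ass:tail} hold, let the coordinates of $\cH$ be VC-subgraph classes of dimension at most $\VC$, with $\VC\ge1$, and let $1\le T\le k$ and $c\le k$. Suppose that $\sup|\hu/u-1|\le a_n\le1/2$ with probability at least $1-\delta$, and take $u_\pm=(1\pm a_n)u$. Fix $F^*\in\cF=\Pi\circ\lin_T^c(\cH)$. With probability at least $1-2\delta$, every minimizer $\widehat F$ of $\hR$ over $\cF$ satisfies
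\[
\|\widehat F-F^*\|\le C\left\{b(F^*)+a_n+\sqrt{\frac{\log k}{k}\big(\VC T+\log(1/\delta)\big)}\right\},
\]
where $C=C(\alpha,\beta,\Lambda,\Pi)$. If $\hu$ is tail-blind, the term $a_n$ can be deleted. It then suffices that $\Lambda^{-1}\le\hu/u\le\Lambda$ with probability at least $1-\delta$, the band being $u_\pm=\Lambda^{\pm1}u$.
\end{corollary}

For fixed $c$, this improves \eqref{eq:LL} in $T$, in $k$ and in $a_n$. When $T$ grows while $Tc$ stays bounded, \eqref{eq:LL} suggests the rate $\log k/\sqrt k$. Theorem~\ref{thm:lower} shows that no estimator attains this rate for stumps. The correct order is $k^{-1/3}$, as given by case (a).

The term $a$ cannot be removed for general thresholds. Let $P_X$ be atomless, let $Y$ be independent of $X$ and Pareto with tail index $\xi\in(\alpha,\beta)$, and let $\cF$ consist of the constants in a disc of radius $M>2\beta$. Put $\hu(X_i)=\ee^au$ if $Y_i\le\ee^au$, and $\hu=u$ elsewhere. The variables $\hW_i-a$, $i\in\hI$, are exponential with mean $\xi$. Since $(1,1)\cdot\nabla L(F_0,w)=(\xi-w)/\xi^2$, the derivative of $\hR$ at $F_0$ in the direction $(1,1)$ is $-a\ee^{-a/\xi}/\xi^2+O_\P(k^{-1/2})$. The gradient is Lipschitz by Lemma~\ref{lem:loss}, so every stationary point lies at distance at least $a/C-O_\P(k^{-1/2})$ from $F_0$.

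\subsection{Bias and approximation errors}

Since $\mu_{F_0(x)}\equiv\xi_0(x)$ and $|v|\le1$, Minkowski's inequality gives
\begin{equation}\label{eq:bias}
b(F^*)\le\|F^*-F_0\|+\sup_x\sup_{y\ge u_-(x)}|m(y\mid x)-\xi_0(x)| .
\end{equation}
Thus \eqref{eq:main3} is an oracle inequality for $\|\widehat F-F_0\|$. The first term of \eqref{eq:bias} is the approximation error of the class. The second is the bias of the GP model, and $|m-\xi_0|\le\beta^2|r|$ in the notation of Section~\ref{sec:framework}. If the relative excess over $u_-=u_+$ is exactly GP with parameter $F^*$, then $b(F^*)=0$, even when the two coordinates of $F^*$ differ.

\subsection{Optimization error}

Inequality \eqref{eq:main2} can replace convexity in the analysis of both rules.

\begin{theorem}\label{thm:algo}
Let Assumption~\ref{ass:tail} hold, and let $\conv(\cH)$ satisfy Assumption~\ref{ass:class}(a) with $M=1$. Fix $B\ge1$ and $F^*\in\cF_B$. Each of the following holds with probability at least $1-\delta$, with constants as in Theorem~\ref{thm:main}.
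\begin{enumerate}
\item[(i)] Under Rule R, for all $T\ge1$,
\[
\|F^{(T)}-F^*\|\le C\big\{b(F^*)+B(\eps+\tau)+BT^{-1/2}\big\}.
\]
\item[(ii)] Fix $S\ge B$. Under Rule F, for all $\lambda\in(0,1]$ with $\lambda\max_{i\in\hI}K(\hW_i)\le1$ and $T=\lfloor S/\lambda\rfloor$,
\[
\|F^{(T)}-F^*\|\le C\big\{b(F^*)+S(\eps+\tau)+B(B/S)^{\kappa/28}\big\}.
\]
\end{enumerate}
\end{theorem}

The first bound decreases with $T$, so Rule R needs no early stopping. The second quantifies both sides of the trade-off in the training time $S\approx T\lambda$.

\section{Application: ensembles of trees}\label{sec:trees}

Let $\cH$ be the class of binary trees of depth at most $\ell$, with splits $\{x^{(j)}\le t\}$ and leaf values in the unit disc. Put $d_0=\min(\ell,d)$. Set $q=0$ if $d_0=1$, and $q=d_0-1/2$ otherwise.

Fix $B\ge\max(1,2\beta)$, $A_0\ge1$ and $\rho>0$. Let $\cP$ be the set of laws of $(X,Y)$ with the following two properties.
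\begin{itemize}
\item The function $F_0=(\xi_0,\xi_0)$ is a uniform limit of elements of $\cF_B$.
\item For every $x$, there is $y_0(x)\in[1/A_0,A_0]$ with $\bF(y_0(x)\mid x)\ge1/A_0$. On $[y_0(x),\infty)$, the function $\bF(\cdot\mid x)$ is positive and absolutely continuous, and
\[
\alpha\le m(y\mid x)\le\beta,\qquad|m(y\mid x)-\xi_0(x)|\le A_0\bF(y\mid x)^\rho .
\]
\end{itemize}
The law $P_X$ is arbitrary, $\xi_0$ may jump, and the conditional scale of $Y$ need have no regularity in $x$. We therefore do not suppose that a consistent threshold is available.

\begin{theorem}\label{thm:trees}
Let $r_n=(n^{-1}\log^qn)^{\rho/(1+3\rho)}$ and $k=nr_n^{1/\rho}$. There is a threshold $\hu$, computed from a second independent sample of size $n$, with the following property. For $n\ge C$ and every law in $\cP$, with probability at least $1-4/n$, Rule R satisfies
\[
\|F^{(T)}-F_0\|\le Cr_n\qquad\text{for all }T\ge r_n^{-2}.
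\]
With the same probability, Rule F, run as in Theorem~\ref{thm:algo} with $S=r_n^{-1/2}$, has error at most $Cr_n^{\kappa/56}$. Here $C$ depends only on $\alpha,\beta,A_0,B,\rho,d,\ell$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is $C=C(\alpha,\beta)$ such that, for $C\le k<n$, there is a finite family of laws with the following properties. They share the same $P_X$ and $u$, and are exactly Pareto above $u$. Each $F_0\in\cF_B$ is a combination of at most $Ck^{1/3}$ stumps. Every estimator $\widehat\xi$ based on $2n$ observations satisfies
\[
\P\Big(\int|\widehat\xi-\xi_0|\diff P_X\ge k^{-1/3}/C\Big)\ge\frac12
\]
under one of these laws. For $k=n^{3\rho/(1+3\rho)}$, the family is contained in $\cP$.
\end{theorem}

Hence the minimax rate over $\cP$ is $n^{-\rho/(1+3\rho)}$ for stumps, and Rule R attains it. For deeper trees, the two bounds differ by a power of $\log n$.

\section{Conclusion}\label{sec:ccl}

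In the scale and shape coordinates, the non-convexity of the GP loss does not prevent boosting from attaining optimal rates. A tail-blind threshold of the right order of magnitude is enough for this purpose.

The results have limits. The exponent obtained for Rule F is small, and we do not claim that it is sharp. The bounds contain $b(F^*)$, so they do not describe fluctuations around a pseudo-true parameter under strong misspecification. The base learners are fitted exactly, and the tuning in Theorem~\ref{thm:trees} uses the parameters of $\cP$. Finally, the threshold in that theorem is defined by a search that we do not claim to be computationally efficient.

\appendix

\section{Notation}\label{app:not}
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and $\I$ denotes an indicator.
\item $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set.
\item $P_X$ is the law of $X$, and $\|G\|^2=\int|G|^2\diff P_X$.
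\item $\cN(s,\cF,L_2(Q))$ is the least number of balls of radius $s$ that cover $\cF$.
\item $C$ may change from line to line and depends only on the quantities allowed in the statement being proved. Numbered constants keep their values.
\end{itemize}

\section{Auxiliary results}\label{app:aux}

We freely use symmetrization, the inequalities of Bernstein, Chernoff, Dudley, Sudakov and Fano, the maximal inequalities for finite classes, and the Varshamov--Gilbert lemma \citep{blm,tsybakov}. We also need the following results.
\begin{enumerate}
\item[(R1)] \citep[Theorem 4]{adamczak}. Let $Z=\sup_f|\sum_if(V_i)|$ over a countable class, where the $V_i$ are independent and $\E f(V_i)=0$. Put $s^2=\sup_f\sum_i\E f(V_i)^2$ and $H=\|\max_i\sup_f|f(V_i)|\|_{\psi_1}$. Then $Z\le C(\E Z+s\sqrt t+Ht)$ with probability at least $1-4\ee^{-t}$, for a universal $C$.
\item[(R2)] \citep[Theorem 11.2]{gyorfi}. Let $P_N$ be the empirical measure of $N$ independent draws from $P$. For a class $\cG$ bounded by $H$ and $s>0$,
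\[
\P\big(\exists g\in\cG:\|g\|_{L_2(P)}>2\|g\|_{L_2(P_N)}+s\big)
\le3\,\E\cN\big(\tfrac{\sqrt2}{24}s,\cG,L_2(P_{2N})\big)\,\ee^{-Ns^2/(288H^2)} .
\]
\item[(R3)] A consequence of the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl}. Suppose that a class of sets has at most $\mathfrak s$ traces on any $2n$ points, and put $z=4\log(8\mathfrak s/\delta)$. With probability at least $1-\delta$, every set $E$ of the class satisfies $nP_n(E)\le2nP(E)+z$ and $nP(E)\le2nP_n(E)+z$.
\item[(R4)] \citep[Theorem 2.7.5]{vdvw}. The monotone functions $\R\to[0,1]$ have $L_2(Q)$ entropy at most $C/s$ at radius $s$, for every probability measure $Q$.
\end{enumerate}

\begin{lemma}[Properties of the loss]\label{lem:loss}
For $\theta,\theta'\in\R^2$ and $w,w'\ge0$,
\begin{gather*}
|\nabla L(\theta,w)|\le\alpha^{-2}(|\theta|+w),\qquad
|\nabla L(\theta,w)-\nabla L(\theta',w)|\le K(w)|\theta-\theta'|,\\
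|\nabla L(\theta,w)-\nabla L(\theta,w')|\le C(1+|\theta|)|w-w'|.
\end{gather*}
Let $W\ge0$ have hazard rate $1/m(w)$, with $m\in[\alpha,\beta]$. Put $V(g)=\E[\mu_g(W)^2]$ and $b^2=\E[\{m(W)-\mu_\theta(W)\}^2]$. For $g\in\R^2$ and $s\in[0,1]$, we have $V(g)\ge|g|^2/C$ and
\begin{equation}\label{eq:drift}
s\beta^{-2}V(g)-\alpha^{-2}b|g|\le\E[\nabla L(\theta+sg,W)\cdot g]\le s\alpha^{-2}V(g)+\alpha^{-2}b|g| .
\end{equation}
\end{lemma}

\begin{proof}
We have $|v|\le1$, $|v'|\le\sqrt2$ and $\beta^{-2}\le\omega\le\alpha^{-2}$. The maps $y\mapsto y\omega(y)$ and $\omega$ are Lipschitz with constants $\alpha^{-2}$ and $2\alpha^{-3}$. The first three bounds now follow from \eqref{eq:grad}.

The survival function of $W$ is $m$ times its density. So, for bounded measurable $\varphi$,
\[
\E\int_0^W\varphi(t)\diff t=\int_0^\infty\varphi(t)\P(W>t)\diff t=\E[\varphi(W)m(W)].
\]
Applied to \eqref{eq:grad}, this gives
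\[
\E[\nabla L(\theta',W)]=\E\big[\omega(\mu_{\theta'}(W))\{\mu_{\theta'}(W)-m(W)\}v(W)\big],
\]
which is \eqref{eq:key} when $m=\mu_{\theta_0}$. Take $\theta'=\theta+sg$, write $\mu_{\theta'}-m=s\mu_g+(\mu_\theta-m)$, and take the scalar product with $g$ to get \eqref{eq:drift}. Finally, the density of $W$ is at least $\beta^{-1}\ee^{-w/\alpha}$. The matrix $\int_0^\infty vv^\top\ee^{-w/\alpha}\diff w$ is positive definite, because the coordinates of $v$ are linearly independent. Hence $V(g)\ge|g|^2/C$.
\end{proof}

In the next proof we group the observations by the size of their log-excess. This avoids the logarithm that truncation would cost, and is related to the multiplier inequality of \citet{han}.

\begin{lemma}[Local fluctuations]\label{lem:fluct}
Let $\cF$ satisfy Assumption~\ref{ass:class}, let $F^*\in\cF$, and suppose $\eps\le1$. Fix points $x_1,\dots,x_N$ with $N\le C_0k$, where $C_0\ge1$, and put $\|G\|_k^2=k^{-1}\sum_i|G(x_i)|^2$. Let $W_i\ge0$ be independent with $\P(W_i>w)\le\ee^{-w/\beta}$. Suppose that $\Psi_i(F^*(x_i),w)=0$ and
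\[
|\Psi_i(\theta,w)-\Psi_i(\theta',w)|\le M(1+w)|\theta-\theta'|,\qquad|\theta|,|\theta'|\le M .
\]
Then, with probability at least $1-\delta$, for all $F\in\cF$,
\[
\Big|\frac1k\sum_{i=1}^N\big\{\Psi_i(F(x_i),W_i)-\E\Psi_i(F(x_i),W_i)\big\}\Big|\le CM\eps\,(\|F-F^*\|_k+M\eps).
\]
The constant depends only on $\beta$, $C_0$ and, in case (a), on $A,p,q$.
\end{lemma}

\begin{proof}
Dividing $F$ by $M$ and $\Psi_i$ by $M^2$, we may assume that $M=1$. Let $Z(r)$ be the supremum of the left side over $\|F-F^*\|_k\le r$. We first show that $\E Z(r)\le Cr\varrho$ for $r\ge\eps$. Note that $\varrho\ge k^{-1/2}$.

In case (a), the entropy integral up to any radius $r'\ge k^{-1/2}$ is at most $C(r')^{1-p/2}\log^{q/2}k$. Symmetrize with Rademacher signs $\zeta_i$ and condition on the $W_i$. For $j\ge1$, let $I_j=\{i:j-1\le W_i<j\}$, let $N_j=|I_j|$, and let $Q_j$ be the empirical measure of $(x_i)_{i\in I_j}$ when $N_j>0$. The process $\sum_{i\in I_j}\zeta_i\Psi_i(F(x_i),W_i)$ vanishes at $F^*$ and is sub-Gaussian for the metric $(j+1)\sqrt{N_j}\|\cdot\|_{L_2(Q_j)}$. Moreover, $\|F-F^*\|_{L_2(Q_j)}\le r\sqrt{C_0k/N_j}$. By Dudley's inequality, its expected supremum in absolute value is at most
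\[
Cj\sqrt{N_j}\,\big(r\sqrt{k/N_j}\big)^{1-p/2}\log^{q/2}k
=Cj\sqrt k\,(N_j/k)^{p/4}r^{1-p/2}\log^{q/2}k .
\]
Since $\E N_j\le C_0k\ee^{-(j-1)/\beta}$, Jensen's inequality and summation over $j$ give
\[
\E Z(r)\le Ck^{-1/2}r^{1-p/2}\log^{q/2}k=Cr^{1-p/2}\varrho^{1+p/2}\le Cr\varrho .
\]

In case (b), the set $\{F:\|F-F^*\|_k\le r\}$ contains a $2/k$-net for the maximum norm on the $x_i$, of log-cardinality at most $CD\log k$. Passing to this net changes $\E Z(r)$ by at most $C/k$. For each of its elements and each integer $l\ge2$, we have $\sum_i\E|\Psi_i(F(x_i),W_i)|^l\le l!\,C^lkr^2$. Bernstein's maximal inequality gives $\E Z(r)\le C(r\varrho+\varrho^2+1/k)\le Cr\varrho$.

Now apply (R1) to the variables $(i,W_i)$, with $s^2\le Ckr^2$ and $H\le C\log k$. With probability at least $1-4\ee^{-t}$,
\[
Z(r)\le C\big(r\varrho+r\sqrt{t/k}+t\log k/k\big).
\]
Take $r_l=2^l\eps$ and $t_l=\log(\ee/\delta)+l+2$ for $l=0,1,\dots$, until $r_l\ge2\sqrt{C_0}$. Only indices $l\le C\log k$ occur, so $t_l/k\le C\eps^2$. Also $t_l\log k/k\le(l+3)\eps^2\le3r_l\eps$, and $\sum_l4\ee^{-t_l}\le\delta$. Thus $Z(r_l)\le Cr_l\eps$ for all these $l$ with probability at least $1-\delta$. For a given $F$, use the least $l$ with $r_l\ge\|F-F^*\|_k$.
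\end{proof}

For Lebesgue measure, the next bound is essentially due to \citet{blei}. We need it for empirical measures. The proof combines the range-tree decomposition \citep{bentley} with a projection argument in the spirit of \citet{ball}.

\begin{lemma}[Entropy of tree ensembles]\label{lem:trees}
For $\cH$ and $q$ as in Section~\ref{sec:trees}, $\conv(\cH)$ satisfies Assumption~\ref{ass:class}(a) with $M=1$, $p=1$ and $A=A(d,\ell)$.
\end{lemma}

\begin{proof}
A tree has at most $2^\ell$ leaves. The indicator of each leaf is a signed sum of at most $2^\ell$ indicators of lower orthants, each involving at most $d_0$ coordinates. There are finitely many choices of coordinates, and entropy bounds add over sums and products of classes. So it suffices to treat the absolutely convex hull $\cK$ of the indicators of $O_t=\{x\in\R^{d_0}:x\le t\}$, $t\in(-\infty,\infty]^{d_0}$. If $d_0=1$, its elements are differences of bounded monotone functions, and (R4) applies.

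Let $d_0\ge2$. The randomized probability integral transform, applied to each coordinate, maps orthants to orthants up to null sets. We may therefore assume that $Q$ has uniform marginals.

We claim the following for any probability measure with atomless marginals on $\R^j$ and any integer $l\ge0$. There is a linear space of dimension at most $(l+2)^{j-1}2^l$ whose squared $L_2$ distance to each $\I_{O_t}$ is at most $(l+2)^{j-1}2^{-l}$. For $j=1$, use the indicators of $2^l$ consecutive intervals of equal mass. For $j>1$ and each $i=0,\dots,l$, cut the space along the first coordinate into $2^i$ slabs of equal mass. Within each slab of level $i$, apply the claim for $(j-1,l-i)$ to the conditional law of the other coordinates. The sum of the resulting spaces has dimension at most $(l+1)(l+2)^{j-2}2^l$. By binary expansion, $\{x^{(1)}\le t_1\}$ is a disjoint union of at most one slab of each level and a remainder of mass at most $2^{-l}$. The squared error is thus at most $\{1+(l+1)(l+2)^{j-2}\}2^{-l}$, which proves the claim.

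Let $\Pi_l$ be the projection on this space for $j=d_0$, and put $\chi^2=(l+2)^{d_0-1}2^{-l}$. Let $\mathbb G$ be the isonormal Gaussian process on $L_2(Q)$. The orthants have covering numbers at most $(C/r)^{2d_0}$ for $r\le1$. Dudley's inequality therefore gives
\[
\E\sup_{g\in\cK}|\mathbb G(g-\Pi_lg)|=\E\sup_t|\mathbb G(\I_{O_t}-\Pi_l\I_{O_t})|\le C\chi\sqrt{l+1}.
\]
Hence the intersection of $\cK$ with a ball of radius $2s$ has Gaussian width at most $2s\{(l+2)^{d_0-1}2^l\}^{1/2}+C\chi\sqrt{l+1}$. By Sudakov's inequality, its entropy at radius $s$ is at most
\[
C(l+2)^{d_0-1}\big\{2^l+(l+1)2^{-l}s^{-2}\big\}.
\]
Choosing $2^l$ of order $s^{-1}\sqrt{\log(\ee/s)}$ yields
\[
\log\cN(s,\cK,L_2(Q))\le\log\cN(2s,\cK,L_2(Q))+Cs^{-1}\log^{d_0-1/2}(\ee/s).
\]
Summing over the dyadic radii between $s$ and $1$ completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
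Cases (i) and (ii) follow from the definition. In case (iii), the objective is convex, coercive and lower semicontinuous, so it has a unique minimizer $\widehat z$ of least norm. Move the responses with $\log y_i>\widehat z_i$, preserving these inequalities. Since $\psi$ is linear on $(0,\infty)$, the objective changes by a constant near $\widehat z$. So $\widehat z$ remains a local, hence global, minimizer. The old and new convex sets of minimizers coincide near $\widehat z$. Thus $\widehat z$ minimizes the norm on the new set locally, hence globally.

For the last statement, fix the covariates, the auxiliary data, a set $J\subset[n]$ and the responses $y_{J^c}$. Let $E$ be the set of $y_J$ for which $\hI=J$. If $y_J,y_J'\in E$, tail-blindness shows that the value of $U$ at their coordinatewise maximum equals its value at each of them. So $U$ is constant on $E$. By tail-blindness again, $E$ is either empty or equal to $\prod_{i\in J}(U_i,\infty)$. Given the fixed quantities, $Y_J$ has a product law. Conditioning it on the product set $E$ gives the stated law.
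\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $G=F-F^*$, $G_i=G(X_i)$, $\Delta=\hR(F)-\hR(F^*)$ and $\Delta'=\langle\nabla\hR(F),G\rangle_n$. We use six events, each with failure probability at most $\delta/6$.

\paragraph*{Analysis of the design.}
Let $I_-=\{i:Y_i>u(X_i)/\Lambda\}$ and $Z_i=\{1+\log(\Lambda Y_i/u(X_i))\}\I\{i\in I_-\}$. By \eqref{eq:tail}, we have $\P(i\in I_-\mid X_i)\le\Lambda^{1/\alpha}k/n$ and $\E\ee^{Z_i/(2\beta)}\le1+Ck/n$. Chernoff's inequality gives a first event on which
\begin{equation}\label{eq:E1}
\frac1k\sum_{i=1}^nZ_i\le C(1+\eps^2),\qquad\text{and hence}\qquad
\frac1k\sum_{i\in\hI}(1+\hW_i)\le C(1+\eps^2)+\eta .
\end{equation}
On this event, $|\Delta|+|\Delta'|\le CM^2(1+\eps^2+\eta)$ by Lemma~\ref{lem:loss}, while $\|G\|\le2M$. This proves \eqref{eq:main1} and \eqref{eq:main2} when $\eps$ exceeds any fixed positive constant. We may thus assume that $\eps$, and with it $\log(\ee/\delta)/k$, is smaller than a constant of our choice. In particular, $|I_-|\le C_0k$ on the first event.

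Since $b(x)\le\beta+M$, Bernstein's inequality gives a second event on which
\begin{equation}\label{eq:E2}
\frac1k\sum_{i\in I_-}b(X_i)^2\le C\{b(F^*)^2+M^2\eps^2\}.
\end{equation}

Define $u'$ by $\bF(u'(x)\mid x)=\Lambda^{-1/\alpha}k/n$, so that $u'\ge\Lambda u$ by \eqref{eq:tail}. Let $I_+=\{i:Y_i>u'(X_i)\}$. This set is independent of the covariates. It has at least $k'=\lceil\Lambda^{-1/\alpha}k/2\rceil$ elements, except with probability $\ee^{-k/C}\le\delta/12$. In both cases of Assumption~\ref{ass:class}, the class of functions $|G|$ has entropy at most $Ck\eps^2$ at radius $M\eps$ on any $2k'$ points. Apply (R2) to the first $k'$ indices of $I_+$, with $H=2M$ and $s$ a large multiple of $M\eps$. This gives a third event on which, for all $F\in\cF$,
\begin{equation}\label{eq:E3}
\|G\|^2\le\frac Ck\sum_{i\in I_+}|G_i|^2+CM^2\eps^2 .
\end{equation}

\paragraph*{Analysis of the excesses.}
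Put $\widetilde u=\hu$ if $\hu$ is tail-blind, and $\widetilde u=u_-$ otherwise. In both cases $\widetilde u$ is tail-blind. Let $\cS$ be its $\sigma$-field from Proposition~\ref{prop:blind}, and set
\[
I=\{i:Y_i>\widetilde u(X_i),\ u_-(X_i)\le\widetilde u(X_i)\le u_+(X_i)\},\qquad W_i=\log\{Y_i/\widetilde u(X_i)\}.
\]
The set $I\subset I_-$ is $\cS$-measurable. Given $\cS$, the $W_i$, $i\in I$, are independent with hazard rates $1/m(\widetilde u(X_i)\ee^w\mid X_i)$. Write $\|G\|_k^2=k^{-1}\sum_{i\in I}|G_i|^2$. A regular index of $I_+$ belongs to $I$, and any other index of $I_+$ contributes at least $1/k$ to $\eta$. So \eqref{eq:E3} implies
\begin{equation}\label{eq:norm}
\|G\|^2\le C\|G\|_k^2+C\cE^2 .
\end{equation}

With $\theta_i=F^*(X_i)$, define
\begin{gather*}
\Psi_i^1(\theta,w)=\nabla L(\theta,w)\cdot(\theta-\theta_i),\qquad
\Psi_i^2(\theta,w)=L(\theta,w)-L(\theta_i,w),\\
\Psi_i^3(\theta,w)=M|\theta-\theta_i|\,\I\{w\le a\},
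\end{gather*}
and let $S_j=k^{-1}\sum_{i\in I}\Psi_i^j(F(X_i),W_i)$. By Lemma~\ref{lem:loss}, these three families satisfy the conditions of Lemma~\ref{lem:fluct} after division by a constant. We apply that lemma given $\cS$, on the $\cS$-measurable event $\{|I|\le C_0k\}$. This provides the last three events. On them, for all $F$, each $S_j$ is within $CM\eps(\|G\|_k+M\eps)$ of its conditional mean.

To evaluate the means, put $V=k^{-1}\sum_{i\in I}\E[\mu_{G_i}(W_i)^2\mid\cS]$, so that $V\ge\|G\|_k^2/C$. For $S_1$, use \eqref{eq:drift} with $s=1$. For $S_2$, integrate \eqref{eq:drift} over $s\in[0,1]$. In both cases the remainder is at most $\alpha^{-2}k^{-1}\sum_{i\in I}b(X_i)|G_i|$, which is at most $C\cE\|G\|_k$ by \eqref{eq:E2}. For $S_3$, use $\P(W_i\le a\mid\cS)\le a/\alpha$. With $\mathcal R=\cE(\|G\|_k+\cE)$, we obtain
\begin{equation}\label{eq:sums}
S_1\ge\frac V{\beta^2}-C\mathcal R,\qquad
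\frac V{2\beta^2}-C\mathcal R\le S_2\le\frac V{2\alpha^2}+C\mathcal R,\qquad
S_3\le C\mathcal R .
\end{equation}

\paragraph*{Analysis of the threshold.}
Let $i$ be regular. Then $\widetilde u\le\hu\le\ee^a\widetilde u$ at $X_i$, so $i\in\hI$ implies $i\in I$. If $i\in\hI$, then $|\hW_i-W_i|\le a$. If $i\in I\setminus\hI$, then $W_i\le a\le2\log\Lambda$. For regular $i\in I$ and $j=1,2$, Lemma~\ref{lem:loss} therefore gives
\[
\big|\Psi_i^j(F(X_i),\hW_i)\I\{i\in\hI\}-\Psi_i^j(F(X_i),W_i)\big|\le CM|G_i|\,(a+\I\{W_i\le a\}).
\]
Since $|\Psi_i^j(F(X_i),w)|\le CM^2(1+w)$, the non-regular indices contribute at most $CM^2\eta$ in absolute value to each of $\Delta'$, $\Delta$, $S_1$ and $S_2$. Consequently,
\begin{equation}\label{eq:compare}
|\Delta'-S_1|+|\Delta-S_2|\le C(Ma\|G\|_k+S_3+M^2\eta)\le C\mathcal R .
\end{equation}

\paragraph*{Conclusion of the proof.}
By \eqref{eq:sums}, \eqref{eq:compare} and $\kappa=\alpha^2/\beta^2$, both $\Delta$ and $\Delta'-\kappa\Delta$ are at least $V/(2\beta^2)-C\mathcal R$. By Young's inequality, this is at least $\|G\|_k^2/C-C\cE^2$. Together with \eqref{eq:norm}, this proves \eqref{eq:main1} and \eqref{eq:main2}. A minimizer has $\Delta\le0$ and a stationary point has $\Delta'\le0$, which gives \eqref{eq:main3}.
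\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Fix $N\ge k$ points. Apply Sauer's lemma to the subgraphs of a coordinate of $\cH$, on the product of these points with a grid of mesh $s/2$ in $[-1,1]$. This shows that $\cH$ has an $s$-net for the maximum norm of size at most $(CN/s)^{2\VC}$. Approximate each of the $T+1$ learners within $s=1/\{CN(1+Tc)\}$, and each weight within $1/(CNT)$. Since $T,c\le N$, Assumption~\ref{ass:class}(b) holds with $M=C$ and $D=C\VC T$. On the event that $\hu$ lies in the band, $\eta=0$. Moreover, $a\le\log\{(1+a_n)/(1-a_n)\}\le3a_n$, and $a=0$ in the tail-blind case. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Apply Theorem~\ref{thm:main} to $\cF_M$, with $M=B$ for Rule R and $M=S$ for Rule F. This class contains $F^*$ and all the iterates concerned. The bounds are trivial if $\eps+\tau>1$. Otherwise, \eqref{eq:E1} gives $k^{-1}\sum_{i\in\hI}(1+\hW_i)\le C$. Put $\Delta_t=\hR(F^{(t)})-\hR(F^*)-C_1\cE^2$. For a suitable $C_1$, Theorem~\ref{thm:main} and Lemma~\ref{lem:loss} give
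\begin{equation}\label{eq:quasi}
\kappa\Delta_{t-1}\le\langle g_t,F^*-F^{(t-1)}\rangle_n,\qquad
C^{-1}\|F^{(T)}-F^*\|^2\le\Delta_T+C\cE^2,\qquad\Delta_0\le CB^2 .
\end{equation}
It remains to bound $\Delta_T$. By Lemma~\ref{lem:loss},
\begin{equation}\label{eq:smooth}
\hR(F+G)\le\hR(F)+\langle\nabla\hR(F),G\rangle_n+\frac1{2k}\sum_{i\in\hI}K(\hW_i)|G(X_i)|^2 .
\end{equation}

\paragraph*{Analysis of Rule R.}
We have $\langle g_t,Bh_t\rangle_n\ge\langle g_t,F^*\rangle_n$. By \eqref{eq:quasi}, \eqref{eq:smooth} and the choice of $\lambda_t$,
\[
\Delta_t\le(1-\kappa s)\Delta_{t-1}+\Gamma s^2/2,\qquad s\in[0,1].
\]
Let $t_0=2/\kappa$ and $H=\max(t_0\Delta_0,\Gamma t_0^2)\le CB^2$. We show by induction that $\Delta_t\le H/(t+t_0)$, which is clear for $t=0$. For $t\ge1$, put $z=t+t_0$ and $s=t_0/z$. Then
\[
\Delta_t\le\frac{z-2}{z(z-1)}H+\frac H{2z^2}\le\frac Hz .
\]
Thus $\Delta_T\le CB^2/T$, which proves (i).

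\paragraph*{Analysis of Rule F.}
Let $e_t=2\langle g_t,h_t\rangle_n-\|h_t\|_n^2$, which is the maximum of $2\langle g_t,h\rangle_n-\|h\|_n^2$ over $\cH$. Comparing $h_t$ with $sh_t$ as $s\uparrow1$ gives $\langle g_t,h_t\rangle_n\ge\|h_t\|_n^2$, so $\|h_t\|_n^2\le e_t$. Comparing $h_t$ with $\pm sh$ gives
\begin{equation}\label{eq:ls}
|\langle g_t,h\rangle_n|\le\frac{e_t}{2s}+\frac s2\|h\|_n^2,\qquad h\in\cH,\ s\in(0,1].
\end{equation}
By \eqref{eq:smooth} and the condition on $\lambda$, we have $\lambda e_t\le2(\Delta_{t-1}-\Delta_t)$. The sequence $\Delta_t$ is thus nonincreasing, and we may assume that it is positive for $t\le T$.

Put $z_t=B+\lambda t$, and recall that $F^{(t-1)}=\lambda\sum_{j<t}h_j$. Use \eqref{eq:ls} with $s=B/z_t$ for the learners that make up $F^*$, and with $s=(z_j/z_t)^{1/2}$ for $h_j$. Since $\|h\|_n^2\le C$ and $\lambda\sum_{j=1}^{t}z_j^{-1/2}\le2z_t^{1/2}$, \eqref{eq:quasi} yields
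\[
\kappa\Delta_{t-1}\le\frac32z_te_t+\frac{CB^2}{z_t}+\frac\lambda2z_t^{-1/2}\sum_{j<t}z_j^{1/2}e_j .
\]
Let $\gamma=\kappa/14$ and $\Sigma=\lambda\sum_{t=1}^Tz_t^{\gamma-1}\Delta_{t-1}$. Multiply the last display by $\lambda z_t^{\gamma-1}$ and sum over $t$. Comparison with integrals gives $\lambda\sum_{t>j}z_t^{\gamma-3/2}\le4z_j^{\gamma-1/2}$ and $\lambda\sum_{t\ge1}z_t^{\gamma-2}\le2B^{\gamma-1}$. Hence
\[
\kappa\Sigma\le\frac72\lambda\sum_{t=1}^Tz_t^\gamma e_t+CB^{1+\gamma}
\le7\sum_{t=1}^Tz_t^\gamma(\Delta_{t-1}-\Delta_t)+CB^{1+\gamma}.
\]
As $z_t\le2z_{t-1}$, we have $z_t^\gamma-z_{t-1}^\gamma\le2\gamma\lambda z_t^{\gamma-1}$. Summation by parts gives
\[
\kappa\Sigma\le7B^\gamma\Delta_0-7z_T^\gamma\Delta_T+14\gamma\Sigma+CB^{1+\gamma}.
\]
The terms in $\Sigma$ cancel. Since $z_T\ge S$, we get $\Delta_T\le CB^2(B/S)^\gamma$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
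Throughout, $n$ is large. The threshold is chosen to produce roughly the right number of exceedances on each set of a rich family. This is a coarse form of multicalibration \citep{hebert}.

\paragraph*{Approximation of the quantile.}
Integrating $\diff\log y=-m\diff\log\bF$ from $y_0(x)$ to $u(x)$ shows that $|\log u-\xi_0\log(n/k)|\le C$. In particular, $\inf_xu(x)\to\infty$ uniformly over $\cP$. So Assumption~\ref{ass:tail} and \eqref{eq:tail} hold for any fixed $\Lambda$.

Let $J=\lceil\log^3n\rceil$, and let $\cG$ be the class of nonnegative functions that are sums of $J$ real-valued trees of depth at most $\ell$. We claim that some $g^*\in\cG$ satisfies
\begin{equation}\label{eq:gstar}
\sup_x|g^*(x)-\log u(x)|\le C_2 .
\end{equation}
We use the sampling argument of \citet{barron}. Let $\xi^*$ be $B$ times a convex combination of trees with values in $[-1,1]$, such that $\sup|\xi^*-\xi_0|\le1/\log n$. Draw $J$ trees $h_1,\dots,h_J$ independently according to the weights of this combination. As $x$ varies, $(h_j(x))_{j\le J}$ takes at most $(2^\ell J+1)^d$ values. Symmetrization and the finite maximal inequality give
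\[
\E\sup_x\Big|\frac BJ\sum_{j=1}^Jh_j(x)-\xi^*(x)\Big|\le C\sqrt{\frac{\log J}J}\le\frac1{\log n}.
\]
For a suitable draw, $g^*=\log(n/k)BJ^{-1}\sum_jh_j$ satisfies \eqref{eq:gstar}, and is therefore nonnegative.

\paragraph*{Construction of the threshold.}
Let $\mathcal D$ be the family of sets $\{g'-g''>t\}$, with $g',g''\in\cG$ and $t\in\R$. For $E\in\mathcal D$ and $g\in\cG$, let $N(E)$ count the points of the second sample with $X\in E$. Let $N(E,g)$ count those that also have $\log Y>g(X)$. Their means are $nP_X(E)$ and
\[
\pi(E,g)=n\int_E\bF(\ee^{g(x)}\mid x)\diff P_X(x).
\]
The $3J$ trees of $g,g',g''$ can assign $2n$ points to their leaves in at most $n^{CJ}$ ways. For each assignment, the counted events are determined by the signs of $4n$ affine functions of at most $CJ$ parameters. So these events have at most $n^{CJ}$ traces. Put $z=\log^5n$. By (R3), with probability at least $1-1/n$, every count is at most twice its mean plus $z$, and every mean is at most twice its count plus $z$. We work on this event.

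By \eqref{eq:gstar} and \eqref{eq:tail}, $\pi(E,g^*)$ is within a factor $C_3\ge1$ of $kP_X(E)$. Call $g\in\cG$ \emph{admissible} if, for all $E\in\mathcal D$,
\[
N(E,g)\le4C_3\{\tfrac knN(E)+z\}\qquad\text{and}\qquad\tfrac knN(E)\le4C_3\{N(E,g)+z\}.
\]
Then $g^*$ is admissible. Let $\widehat g$ be an admissible function, or $0$ if there is none, and put $\hu=\ee^{\widehat g}$. Admissibility is a semialgebraic condition on the parameters of $g$ and the data $(X,\log Y)$, so the choice can be made measurable. With $C_4=20C_3$, we have for all $E\in\mathcal D$
\begin{equation}\label{eq:calib}
\pi(E,\widehat g)\le C_4\{kP_X(E)+z\},\qquad kP_X(E)\le C_4\{\pi(E,\widehat g)+z\}.
\end{equation}

\paragraph*{Analysis of the non-regular indices.}
Put $t=C_2+\beta\log(2C_4)$, $E_+=\{\widehat g-g^*>t\}$ and $E_-=\{g^*-\widehat g>t\}$. By \eqref{eq:gstar} and \eqref{eq:tail},
\[
\pi(E_+,\widehat g)\le\frac{kP_X(E_+)}{2C_4},\qquad kP_X(E_-)\le\frac{\pi(E_-,\widehat g)}{2C_4}.
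\]
With \eqref{eq:calib}, this gives $kP_X(E_+)\le2C_4z$ and $\pi(E_-,\widehat g)\le2C_4z$.

Take $\Lambda=\max(2,\ee^{t+C_2})$ and $u_\pm=\Lambda^{\pm1}u$. Then $\{\hu>u_+\}\subset E_+$ and $\{\hu<u_-\}\subset E_-$. Given the second sample, the number of terms in $\eta$ is binomial with mean at most $\Lambda^{1/\alpha}kP_X(E_+)+\pi(E_-,\widehat g)\le Cz$. So it is at most $Cz$ with probability at least $1-1/n$. Also $\P(Y>A_0\ee^w)\le\ee^{-w/\beta}$, so $\max_i\log Y_i\le C\log n$ with probability at least $1-1/n$. Since $\underline u\ge1$, we obtain $\eta\le Ck^{-1}\log^6n$.

\paragraph*{Conclusion of the proof.}
The threshold is tail-blind, so $a=0$. Choose $F^*\in\cF_B$ with $\|F^*-F_0\|\le r_n$. By \eqref{eq:bias} and \eqref{eq:tail}, $b(F^*)\le r_n+C(k/n)^\rho\le Cr_n$. By Lemma~\ref{lem:trees}, $\varrho\le(k^{-1}\log^qn)^{1/3}=r_n$. With $\delta=1/n$, we get $\eps+\tau\le r_n+Ck^{-1/2}\log^3n\le Cr_n$. Both assertions now follow from Theorem~\ref{thm:algo}.
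\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X$ be uniform on $[0,1]^d$, let $J=\lceil k^{1/3}\rceil$, and let $0<c_0\le\min\{1,(\beta-\alpha)/2\}$. For $z\in\{0,1\}^J$, put
\[
\xi_z(x)=\alpha+\frac{c_0}J\sum_{j=1}^Jz_j\,\I\Big\{\frac{j-1}J<x^{(1)}\le\frac jJ\Big\}.
\]
Then $(\xi_z,\xi_z)$ is a combination of at most $2J+1$ stumps, with total weight at most $\sqrt2(\alpha+2c_0)\le B$. With $u=(n/k)^\alpha$, define
\[
\bF_z(y\mid x)=y^{-1/\alpha}\quad(1\le y\le u),\qquad
\bF_z(y\mid x)=\frac kn\Big(\frac yu\Big)^{-1/\xi_z(x)}\quad(y>u).
\]
These laws differ only above $u$, where $\log(Y/u)$ is exponential with mean $\xi_z(X)\in[\alpha,\beta]$. The Kullback--Leibler divergence between the laws of two samples of size $2n$ is therefore at most $Ck\|\xi_z-\xi_{z'}\|^2\le Cc_0^2J$.

For $J\ge8$, the Varshamov--Gilbert lemma gives at least $2^{J/8}$ vectors at mutual Hamming distance at least $J/8$. The corresponding functions are $c_0/(8J)$-separated in $L_1(P_X)$. By Fano's inequality, the error is at least $c_0/(16J)$ under one of these laws, with probability at least
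\[
1-\frac{Cc_0^2J+\log2}{(J/8)\log2}.
\]
This exceeds $1/2$ for small $c_0$ and large $k$.

Finally, let $k=n^{3\rho/(1+3\rho)}$. Above $u$ we have $m=\xi_z$. On $[1,u]$ we have $|m-\xi_z|\le c_0/J\le k^{-1/3}=(k/n)^\rho\le\bF_z^{\,\rho}$. So these laws belong to $\cP$, with $y_0=1$.
\end{proof}

\end{document}
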